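\documentclass{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Proof}{\noindent\textbf{Proof}. }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{The attainable backward error for the $\top$-Stein\\ and related matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small a normwise backward error can be guaranteed for a floating-point solution of the real $n\times n$ equation $X=AX^\top B+C$, and of the Sylvester, Lyapunov, $\top$-Sylvester, Stein and discrete Lyapunov equations. The solution is stored entry by entry with unit roundoff $u$. The conditioning and the norms of the data are unrestricted.

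The first part of the paper shows that a random relative perturbation of size $\epsilon$ leaves a condition number of at most $\mathrm{poly}(n)\epsilon^{-p}$, with any fixed probability below one. Here $p=3$ for the $\top$-Stein equation, $p=7/3$ for the discrete Lyapunov equation, and $p=2$ for the other four. The second part turns any solver with relative residual $\mathrm{poly}(n)u$ into a randomized solver with backward error $\mathrm{poly}(n)u^{1/(p+1)}$. The last part shows that, for large $n$ and sufficiently small $u$, there are equations for which every floating-point matrix has backward error at least $u^{1/(p+1)+O(n^{-1/2})}$. The best exponents valid in all dimensions are therefore $1/4$, $3/10$ and $1/3$. Moreover, for every $n\ge3$, none of the six equations has a backward stable algorithm that returns the entries of the solution.
\end{abstract}

\section{Introduction}
This paper studies the numerical solution of the $\top$-Stein equation
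\begin{equation}\label{TS}
X=AX^\top B+C,\qquad A,B,C\in\mathbb R^{n\times n},
\end{equation}
and of its five classical relatives. We write each equation as $S(X)=C$ and attach a number $p$ to it.
\begin{center}
\begin{tabular}{llcc}
\hline
equation & $S(X)$ & $p$ & $1/(p+1)$\\
\hline
Sylvester & $AX+XB$ & $2$ & $1/3$\\
Lyapunov & $AX+XA^\top$ & $2$ & $1/3$\\
$\top$-Sylvester & $AX+X^\top B$ & $2$ & $1/3$\\
Stein & $X-AXB$ & $2$ & $1/3$\\
discrete Lyapunov & $X-AXA^\top$ & $7/3$ & $3/10$\\
$\top$-Stein & $X-AX^\top B$ & $3$ & $1/4$\\
\hline
\end{tabular}
\end{center}
The data $A,B,C$ are real and nonzero. For the two Lyapunov equations we put $B=A^\top$, require perturbations to preserve this relation, and let $\mathcal V$ be the space of real symmetric matrices. For the other equations, $\mathcal V=\mathbb R^{n\times n}$. Right-hand sides and approximate solutions lie in $\mathcal V$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, and the induced norm of an operator on matrices. The spectral norm is $\|\cdot\|_2$.

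Let $S'$ be the operator with coefficients $A',B'$. The backward error of $Y$ is
\begin{equation}\label{eta}
\eta(Y)=\min_{S'(Y)=C'}\ \max\left\{\frac{\|A'-A\|}{\|A\|},\frac{\|B'-B\|}{\|B\|},\frac{\|C'-C\|}{\|C\|}\right\}.
\end{equation}
An algorithm is backward stable if it guarantees $\eta(Y)\le c_nu$, where $c_n$ depends only on $n$.

The Bartels--Stewart algorithm~\cite{BS} and its variants give small residuals. Higham~\cite{H93}, \cite[Chapter~16]{H02} showed that the backward error for the Sylvester equation can exceed the relative residual by an arbitrary factor; see also~\cite{GL}. Chiang~\cite[Section~5]{Chiang} introduced~\eqref{eta} for Eq.~\eqref{TS}. He showed that a small backward error forces a small residual, and left open the passage from the residual back to the backward error. Later analyses of direct and mixed-precision solvers also bound the residual rather than~\eqref{eta}; see~\cite[Section~8.6]{DIPR} and~\cite{DFHL}. Higham's analysis gives a small backward error when the solution is well conditioned, and Fasi and Hashemi~\cite{FH} have recently found sufficient conditions for this.

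These works leave a basic question open: what backward error can the best possible algorithm guarantee for all data? A floating-point number will mean a number $a2^e$ with integers $a,e$ and $|a|<1/u$, where $u\le1/2$ is a power of two. Thus there is no overflow or underflow. For each of the six equations, define
\[
\eta_*(n,u)=\sup_{A,B,C}\ \inf_Y\ \eta(Y).
\]
The supremum is over floating-point data with $S$ invertible, and the infimum is over all floating-point matrices $Y\in\mathcal V$. No algorithm that returns such a matrix can guarantee less than $\eta_*$, whatever its cost or internal precision. Our main result is the following.

\begin{Theorem}\label{main}
There are absolute constants $c$ and $n_0$ such that each of the six equations has the following properties.
\begin{itemize}
\item[a.] $\eta_*(n,u)\le cn^5u^{1/(p+1)}$ for all $n$ and $u$.
\item[b.] If $n\ge n_0$, then $\eta_*(n,u)\ge u^{1/(p+1)+c/\sqrt n}$ for all $u$ small enough in terms of $n$.
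\item[c.] If $n\ge3$, there is $c_n>0$ such that $\eta_*(n,u)\ge c_nu^{3/4}$ for all $u$ small enough in terms of $n$.
\end{itemize}
\end{Theorem}

Part~c rules out backward stability. Parts~a and~b identify what replaces it. They also show that a transpose changes the exponent of the Stein equation, but not that of the Sylvester equation.

The work falls into three parts. First, we find the sharp power of $\epsilon$ in the condition number of $S$ after a random perturbation of size $\epsilon$. For a single matrix this type of estimate is due to Sankar, Spielman and Teng~\cite{SST}. Estimates for eigenvalue condition numbers were proved in~\cite{BKMS}, and for real perturbations in~\cite{BGKS20,JSS}. For the Sylvester equation, a polynomial bound follows by combining such results, since one can condition on $B$ and use the randomness of $A$. This is not available for Eq.~\eqref{TS}, whose solvability depends on products of two eigenvalues of the same matrix~\cite[Lemma~2.2]{Chiang}. The derivatives of the two eigenvalues may cancel, and our proof has to control this cancellation.

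Second, we obtain an algorithm that attains the exponent in part~a, using one call to a solver with small residual. The idea of spending some backward error on a regularizing perturbation is taken from Davies~\cite{Davies} and from~\cite{BGKS23}. See~\cite{DMMM} for recent work on perturbation-based algorithms.

Finally, we prove the lower bounds. We construct equations that remain as ill conditioned as the first part allows under every small perturbation. Their solutions are close to matrices of low rank. There are too few floating-point matrices of this kind to serve all right-hand sides.

Section~2 contains the condition number estimates and Section~3 the algorithm. The lower bounds are proved in Section~4, and Section~5 concludes the paper.

\section{Conditioning of the perturbed matrix equations}
Put $\nu(S)=\|A\|+\|B\|$ for the first three equations of the table, and $\nu(S)=1+\|A\|\|B\|$ for the last three. Then $\|S\|\le\nu(S)$. Let $\kappa(S)=\nu(S)\|S^{-1}\|$, where $S$ acts on all $n\times n$ matrices. We use the perturbation
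\begin{equation}\label{pert}
A'=A+\frac{\epsilon\|A\|}{n}\,\Xi_1,\qquad B'=B+\frac{\epsilon\|B\|}{n}\,\Xi_2,
\end{equation}
where the entries of $\Xi_1,\Xi_2$ are independent and uniform on $[-1,1]$. For the Lyapunov equations we take $\Xi_2=\Xi_1^\top$ instead. The relative size of~\eqref{pert} is at most $\epsilon$. In Sections~2 and~3, the symbol $\lesssim$ hides an absolute constant.

We need three lemmas. The first bounds the logarithmic derivatives of certain algebraic functions at a random point. Its function-theoretic step is a classical type of estimate for multivalent functions without zeros~\cite{Hayman}. We derive it from Bloch's theorem~\cite[Chapter~XII]{Conway}: if $\psi$ is analytic in $|z|<\varrho$, then its image contains a disc of radius $c_B\varrho|\psi'(0)|$, where $c_B>0$ is absolute.

\begin{Lemma}\label{grad}
Let $\chi(\xi,z)$ be a polynomial of degree $r$ in $z$ whose coefficients are polynomials of degree at most one in each of $\xi_1,\dots,\xi_d$. Let $f(x,y)$ have degree at most one in each variable. Call $\xi$ regular if $\chi(\xi,\cdot)$ has $r$ distinct nonzero roots $\lambda_i$ and $f(\lambda_i,\lambda_j)\ne0$ for all $i,j$. Assume that a regular point exists.

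Let the $\xi_l$ be independent and uniform on real intervals of length $2\sigma$, and let $0<\delta<1$. Then, with probability at least $1-\delta$, the point $\xi$ is regular and
\begin{equation}\label{logder}
\|\nabla\phi\|\le K|\phi|\qquad\text{for all }\phi\in\{\lambda_i,\ \lambda_i-\lambda_j,\ f(\lambda_i,\lambda_j)\},
\end{equation}
where $K\lesssim r^2d^{3/2}/(\sigma\delta)$.
\end{Lemma}

\Proof
Let $a(\xi)$ be the leading coefficient of $\chi$. For $g(x,y)$ of degree at most one in each variable, put
\[
R_g(\xi)=a(\xi)^{2r}\prod_{i,j=1}^r g(\lambda_i,\lambda_j).
\]
The product is symmetric and has degree at most $2r$ in each root. Hence $R_g$ is a polynomial of degree at most $2r$ in the coefficients of $\chi$, and so in each $\xi_l$. The polynomial
\[
\Theta(\xi)=a(\xi)\,\chi(\xi,0)\,\operatorname{disc}_z\chi(\xi,z)\,R_f(\xi)
\]
has degree at most $4r$ in each $\xi_l$, and it is nonzero exactly at the regular points.

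Put $\varrho=\sigma\delta/(4rd)$. For almost every choice of the other coordinates, $\Theta$ has at most $4r$ complex zeros as a function of $\xi_l$. The probability that $\xi_l$ lies within $\varrho$ of one of them is at most $4r\varrho/\sigma=\delta/d$. Thus, with probability at least $1-\delta$, we have $\Theta(\xi+ze_l)\ne0$ for every $l$ and every complex $z$ with $|z|<\varrho$. Assume this and fix $l$.

The roots are analytic in this disc. Apart from the trivial case $\lambda_i-\lambda_i$, each function in~\eqref{logder} has the form $\phi=g(\lambda_i,\lambda_j)$ and has no zero in the disc. For all but finitely many $w$, the polynomial $z\mapsto R_{g-w}(\xi+ze_l)$ is nonzero at $z=0$. It vanishes wherever $\phi=w$, so $\phi$ takes each such value at most $2r$ times.

It follows that the image of $\log\phi$ contains no disc of radius greater than $2\pi r$. Otherwise it would contain the $2r+1$ points $\zeta+2\pi\mathrm ik$, $|k|\le r$, for an open set of $\zeta$. Bloch's theorem now gives $|\partial_l\phi|\lesssim(r/\varrho)|\phi|$ at $\xi$. Summing the squares over $l$ proves the lemma.
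\eop

For a fixed pair $i,j$, possibly with $i=j$, and for $f(x,y)=s-xy$ with $s>0$, we write
\[
\ell_i=\frac{\nabla\lambda_i}{\lambda_i},\quad L=\max\{|\lambda_i|,|\lambda_j|\},\quad
\Delta=\frac{|\lambda_i-\lambda_j|}{L},\quad
\theta=\frac{|s-\lambda_i\lambda_j|}{\max\{s,|\lambda_i\lambda_j|\}}.
\]
Both $\Delta$ and $\theta$ are at most $2$.

\begin{Lemma}\label{pair}
If~\eqref{logder} holds at a regular point with $f=s-xy$, then
\[
\|\ell_i+\ell_j\|\le3K\theta,\qquad \|\ell_i\|,\|\ell_j\|\le3K\max\{\theta,\Delta\}.
\]
\end{Lemma}

\Proof
We have $\|\ell_i+\ell_j\|\le2K$ and $|\lambda_i\lambda_j|\|\ell_i+\ell_j\|\le K|s-\lambda_i\lambda_j|$. The first claim follows from $\max\{s,|\lambda_i\lambda_j|\}\le|\lambda_i\lambda_j|+|s-\lambda_i\lambda_j|$. For the second, assume $|\lambda_j|=L$. The identity
\[
\lambda_j(\ell_i-\ell_j)=\nabla(\lambda_i-\lambda_j)-(\lambda_i-\lambda_j)\ell_i
\]
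gives $\|\ell_i-\ell_j\|\le2K\Delta$. Combine this with the first claim.
\eop

The third lemma is used when $\ell_i$ and $\ell_j$ nearly cancel. For $a,b\in\mathbb C^n$, let $a\wedge b=ab^\top-ba^\top$.

\begin{Lemma}\label{wedge}
Let $a,b,c,d\in\mathbb C^n$, with $a,b$ linearly independent.
\begin{enumerate}
\item $\|a\wedge b\|_2\|c\wedge d\|_2\le\|ac^\top+bd^\top\|_2^2$.
\item If $\|A\|_2\le1$, $\|G\|_2\le k$, and $GA$ fixes $a$ and $b$, then $k\ge1$ and
\[
\|A(a\wedge b)\|_2^2\le k\,\|a\wedge b\|_2\,\|Aa\wedge Ab\|_2 .
\]
\end{enumerate}
\end{Lemma}

\Proof
Take thin QR factorizations $[a\ b]=QR$ and $[c\ d]=Q_1R_1$, and let $\Omega=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Then $a\wedge b=(\det R)Q\Omega Q^\top$ has spectral norm $|\det R|$. Part~1 is the inequality $|\det(RR_1^\top)|\le\|RR_1^\top\|_2^2$. In part~2 the singular values of $AQ$ satisfy $1\ge s_1\ge s_2\ge1/k$. The two sides equal $s_1^2|\det R|^2$ and $ks_1s_2|\det R|^2$.
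\eop

\begin{Theorem}\label{smooth}
Let $0<\epsilon\le1/2$ and $0<\delta<1$. For each of the six equations and all nonzero $A,B$, the operator $S'$ given by~\eqref{pert} satisfies
\[
\kappa(S')\lesssim n^2\left(\frac{n^6}{\epsilon\delta}\right)^{p}
\]
with probability at least $1-\delta$.
\end{Theorem}

\Proof
For the first three equations we may assume $\|B\|\le\|A\|$, by transposing the equation. Divide $A'$ by $2\|A\|$ and $B'$ by $2\|B\|$, and call the results $A$ and $B$ again. For the two equations containing $X^\top$, rename the second coefficient $B^\top$. Now $\|A\|,\|B\|\le1$, and $S'$ is a multiple of one of the operators $S$ below.
\begin{center}
\begin{tabular}{lll}
\hline
$S(X)$ & $\chi$ & $f$\\
\hline
$AX+tXB$ & $\det(zI-A)\det(zI-B)$ & $x+ty$\\
$AX+XA^\top$ & $\det(zI-A)$ & $x+y$\\
$AX+tX^\top B^\top$ & $\det(A-zB)$ & $t^2-xy$\\
$tX-AXB$ & $\det(zI-A)\det(zI-B)$ & $t-xy$\\
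$tX-AXA^\top$ & $\det(zI-A)$ & $t-xy$\\
$tX-AX^\top B^\top$ & $\det(zI-AB)$ & $t^2-xy$\\
\hline
\end{tabular}
\end{center}
The number $t>0$ is not random. In the first three rows $t\le1$ and $\kappa(S')\lesssim\|S^{-1}\|$. In the last three, $\kappa(S')\le(1+t)\|S^{-1}\|$. This is at most $3$ if $t\ge2$, so we may assume $t\le2$.

Let $\xi$ list the independent entries of the coefficients. Changing one entry is a rank-one change, so $\chi$ has degree at most one in each entry. Suitable diagonal matrices give regular points. Lemma~\ref{grad} therefore applies with $\sigma=\epsilon/(2n)$, $r\le2n$ and $d\le2n^2$, and gives~\eqref{logder} with $K\lesssim n^6/(\epsilon\delta)$. In each case we write $S^{-1}$ as a sum of $n^2$ terms indexed by $(i,j)$. It suffices to show that each term has norm $\lesssim K^p$.

\medskip\noindent\emph{Sylvester and Stein equations.}
Let $A=\sum\lambda_iP_i$ and $B=\sum\mu_jQ_j$ be the spectral decompositions. The gradients of $\lambda_i$ in $A$ and of $\mu_j$ in $B$ are $P_i^\top$ and $Q_j^\top$, and
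\[
S^{-1}(C)=\sum_{i,j}\frac{P_iCQ_j}{f(\lambda_i,\mu_j)}.
\]
By~\eqref{logder}, $\|Q_j\|\le K|\mu_j|\le K$. For the Sylvester equation, $\|P_i\|\le K|f(\lambda_i,\mu_j)|$. For the Stein equation, $|\mu_j|\|P_i\|\le K|f(\lambda_i,\mu_j)|$. In both cases each term has norm at most $K^2$.

\medskip\noindent\emph{Lyapunov equation.}
Here $S^{-1}(C)=\sum P_iCP_j^\top/(\lambda_i+\lambda_j)$, and~\eqref{logder} gives $\|P_i\pm P_j\|\le K|\lambda_i\pm\lambda_j|$. The identity
\[
(\lambda_i-\lambda_j)(P_i-P_j)=\bigl(2A-(\lambda_i+\lambda_j)I\bigr)(P_i+P_j)
\]
shows that $\|P_i-P_j\|^2\le4K\|P_i+P_j\|$. Hence
\[
4\|P_i\|\|P_j\|\le\|P_i+P_j\|^2+\|P_i-P_j\|^2\le6K^2|\lambda_i+\lambda_j|.
\]

\medskip\noindent\emph{$\top$-Sylvester equation.}
Choose $y_i,v_i$ with $Ay_i=\lambda_iBy_i$ and $v_i^\top By_j=\delta_{ij}$. Put $F_i=y_iv_i^\top$, $G_i=F_i/\lambda_i$ and $P_i=BF_i=AG_i$. Then $\sum P_i=I$ and $\ell_i=(G_i^\top,-F_i^\top)$. Substitution verifies that
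\[
S^{-1}(C)=\sum_{i,j}\frac{F_i(\lambda_jC-tC^\top)P_j^\top}{\lambda_i\lambda_j-t^2}.
\]
Since $\|P_j\|\le\min\{1,|\lambda_j|\}\|G_j\|$, the $(i,j)$ term has norm at most
\begin{equation}\label{tsyl}
(\min\{1,L\}+t)\,\|G_i\|\|G_j\|/\theta .
\end{equation}
If $\Delta\le4\theta$, this is $\lesssim K^2$ by Lemma~\ref{pair}. Otherwise $\theta<1/2$, so $t\le\sqrt2\min\{1,L\}$. From
\[
(\lambda_j-\lambda_i)G_j=(F_i+F_j)-\lambda_i(G_i+G_j)
\]
we obtain $\|G_j\|\le3K\theta(1+L)/(L\Delta)$. Also $\|G_i\|\le3K\Delta$ and $\min\{1,L\}(1+L)/L\le2$. Thus~\eqref{tsyl} is again $\lesssim K^2$.

\medskip\noindent\emph{Discrete Lyapunov equation.}
Write the spectral projectors of $A$ as $P_i=x_iv_i^\top$, and put $G_i=P_i/\lambda_i$. Then $\ell_i=G_i^\top$ and $S^{-1}(C)=\sum P_iCP_j^\top/(t-\lambda_i\lambda_j)$. The $(i,j)$ term has norm at most $\|G_i\|\|G_j\|/\theta$, which is $\lesssim K^2$ if $\Delta\le\theta$.

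Suppose $\Delta>\theta$ and, by symmetry, $|\lambda_j|\le|\lambda_i|$. Put $k=3K\theta$ and $G=G_i+G_j$. Then $\|G\|\le k$, the matrix $GA$ fixes $x_i,x_j$, and $G^\top A^\top$ fixes $v_i,v_j$. Since
\[
(\lambda_i-\lambda_j)x_ix_j^\top=(A-\lambda_jI)(x_i\wedge x_j),
\]
part~2 of Lemma~\ref{wedge} gives
\[
L\Delta\|x_i\|\|x_j\|\le2\,(k|\lambda_i\lambda_j|)^{1/2}\|x_i\wedge x_j\|_2 .
\]
The same bound holds with $v$ in place of $x$. By part~1, $\|x_i\wedge x_j\|_2\|v_i\wedge v_j\|_2\le k^2|\lambda_i\lambda_j|$. Multiplying the two bounds gives $\|G_i\|\|G_j\|\le4k^3/\Delta^2$. Lemma~\ref{pair} gives $\|G_i\|\|G_j\|\le9K^2\Delta^2$ as well. Therefore
\[
\|G_i\|\|G_j\|\le(4k^3/\Delta^2)^{1/3}(9K^2\Delta^2)^{2/3}\lesssim K^{7/3}\theta .
\]

\medskip\noindent\emph{$\top$-Stein equation.}
Let $ABx_i=\lambda_ix_i$. Choose $\mu_i$ with $\mu_i^2=\lambda_i$ and put $y_i=Bx_i/\mu_i$. Define $v_i,w_i$ by $v_i^\top x_j=w_i^\top y_j=\delta_{ij}$. Then
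\[
Ay_i=\mu_ix_i,\qquad Bx_i=\mu_iy_i,\qquad B^\top w_i=\mu_iv_i,\qquad A^\top v_i=\mu_iw_i .
\]
The map $X\mapsto AX^\top B^\top$ sends $x_iy_j^\top$ to $\mu_i\mu_jx_jy_i^\top$. This is the pairing found in~\cite[Lemma~2.2]{Chiang}, and it gives
\begin{equation}\label{inv}
S^{-1}(C)=\sum_{i,j}\frac{t\,v_i^\top Cw_j+\mu_i\mu_j\,v_j^\top Cw_i}{t^2-\lambda_i\lambda_j}\;x_iy_j^\top .
\end{equation}
Fix $i,j$, and put $\mu=|\mu_i\mu_j|$, $k=3K\theta$,
\[
\alpha=\max\{\|x_i\|\|y_j\|,\|x_j\|\|y_i\|\},\qquad
\beta=\max\{\|v_i\|\|w_j\|,\|v_j\|\|w_i\|\}.
\]
The $(i,j)$ term of~\eqref{inv} has norm at most $2\alpha\beta/(\mu\theta)$. Differentiating $\lambda_i$ gives
\[
\ell_i=(G_i^\top,H_i^\top),\qquad G_i=y_iv_i^\top/\mu_i,\qquad H_i=x_iw_i^\top/\mu_i .
\]

Suppose first that $\Delta\le\theta$, and let $l\in\{i,j\}$. Then $\|G_l\|,\|H_l\|\le k$. The numbers $\|x_l\|\|v_l\|=\|AG_l\|$ and $\|y_l\|\|w_l\|=\|BH_l\|$ lie between $1$ and $k$. Their product is $|\lambda_l|\|G_l\|\|H_l\|\le|\lambda_l|k^2$. Hence each of them is at most
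\[
\min\{k,|\lambda_l|k^2\}\le|\mu_l|k^{3/2}.
\]
The numbers $\|y_l\|\|v_l\|$ and $\|x_l\|\|w_l\|$ are at most $|\mu_l|k\le|\mu_l|k^{3/2}$. Now $\alpha\beta$ is the product of one of these four numbers for $l=i$ and one for $l=j$. Thus $\alpha\beta\le\mu k^3$, and the term has norm $\lesssim K^3$.

Suppose next that $\Delta>\theta$. The matrices $G=G_i+G_j$ and $H=H_i+H_j$ have norm at most $k$. The products $GA$, $HB$, $G^\top A^\top$ and $H^\top B^\top$ fix $y_l$, $x_l$, $v_l$ and $w_l$, respectively, for $l=i,j$. Apply part~2 of Lemma~\ref{wedge} to both terms on the right of
\[
(\lambda_i-\lambda_j)x_iy_j^\top=\mu_iA(y_i\wedge y_j)-\mu_j(x_i\wedge x_j)B^\top ,
\]
and do the same with $i,j$ exchanged. This gives
\[
L\Delta\alpha\le2\bigl(Lk\mu\,\|x_i\wedge x_j\|_2\|y_i\wedge y_j\|_2\bigr)^{1/2}.
\]
Replacing $(A,B,x,y)$ by $(B^\top,A^\top,v,w)$ gives the corresponding bound for $\beta$. By part~1 of the lemma,
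\[
\|y_i\wedge y_j\|_2\|v_i\wedge v_j\|_2\le\mu k^2,\qquad
\|x_i\wedge x_j\|_2\|w_i\wedge w_j\|_2\le\mu k^2 .
\]
Thus $L^2\Delta^2\alpha\beta\le4L\mu^2k^3$. Since $\mu\le L$, the term has norm at most $8k^3/(\Delta^2\theta)\lesssim K^3$.
\eop

\begin{Remark}\label{bounded}\rm
The exponents $7/3$ and $3$ require coefficients of large norm. If the original product $\|A\|\|B\|$ is bounded, so that $t\ge t_0>0$, then Theorem~\ref{smooth} holds with $p=2$ and a constant depending on $t_0$. Indeed, in the last two cases each term is then $O(\|\ell_i\|\|\ell_j\|/\theta)$, which suffices when $\Delta\le4\theta$. Otherwise $\theta<1/2$, and $L$ is bounded below. The relations $G_iA=\lambda_iG_i$ in the first case, and $G_iAB=\lambda_iG_i$, $H_iBA=\lambda_iH_i$ in the second, give $L\Delta\|\ell_i\|\le2\|\ell_i+\ell_j\|\le6K\theta$. It remains to use $\|\ell_j\|\le3K\Delta$.
\end{Remark}

\section{A computational method for the matrix equations}
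Let $\rho\ge u$. By a \emph{$\rho$-solver} we mean a method that, for floating-point data with $\rho\kappa(S)\le1/2$, returns a floating-point matrix $Y\in\mathcal V$ such that
\begin{equation}\label{res}
\|S(Y)-C\|\le\rho\,\nu(S)\|Y\|.
\end{equation}
With $\rho=\mathrm{poly}(n)u$, this is the usual guarantee for methods of Bartels--Stewart type; see~\cite[Section~16.1]{H02}, \cite[Section~5]{Chiang} and~\cite[Section~8.6]{DIPR}. These methods cost $O(n^3)$ operations, under the usual assumption that the required Schur forms are computed stably at that cost.

Given a $\rho$-solver and a failure probability $\delta\in(0,1)$, we proceed as follows.
\begin{enumerate}
\item Put $\epsilon=n^5\rho^{1/(p+1)}/\delta$. Form floating-point matrices $\widehat A,\widehat B$ within relative distance $\rho$ of the random matrices~\eqref{pert}.
\item Apply the solver to $\widehat A,\widehat B,C$, and return its output $Y$.
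\end{enumerate}
Step~1 takes $O(n^2)$ operations in precision $u$ whenever $\rho$ is at least a suitable constant times $n^2u$.

\begin{Theorem}\label{alg}
There is an absolute constant $c_0>0$ with the following property. If $\epsilon\le c_0$, then for all nonzero floating-point data the output satisfies
\[
\eta(Y)\lesssim n^5\rho^{1/(p+1)}/\delta
\]
with probability at least $1-\delta$. The given equation need not be solvable.
\end{Theorem}

\Proof
By Theorem~\ref{smooth}, with probability at least $1-\delta$,
\[
\rho\kappa(S')\lesssim n^{2+p}\rho^{1/(p+1)}\le\epsilon .
\]
Let $\widehat S$ have the coefficients $\widehat A,\widehat B$. Then $\|\widehat S-S'\|\le3\rho\nu(S')$ and $\nu(\widehat S)\le2\nu(S')$. If $c_0$ is small enough, it follows that $\rho\kappa(\widehat S)\le4\rho\kappa(S')\le1/2$. By~\eqref{res}, the residual $R=\widehat S(Y)-C$ satisfies
\[
\|R\|\le\rho\kappa(\widehat S)(\|C\|+\|R\|),
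\]
so $\|R\|\lesssim\epsilon\|C\|$. The matrix $Y$ exactly solves the equation with data $\widehat A,\widehat B,C+R$. The first two are within relative distance $\epsilon+2\rho$ of $A,B$.
\eop

\noindent\textbf{Proof of Theorem~\ref{main}a}.
Rounding the exact solution is a $2u$-solver. Apply Theorem~\ref{alg} with $\rho=2u$ and $\delta=1/2$. If $\epsilon>c_0$, use $\eta(0)\le1$ instead.
\eop

Theorem~\ref{alg} and Theorem~\ref{main}b, which is proved in the next section, determine the precision that is needed.

\begin{Corollary}
Suppose that a $\rho$-solver with $\rho=\mathrm{poly}(n)u$ is used. A backward error of at most $\varepsilon\in(0,1)$ is then obtained, with probability at least $1-\delta$, from significands of
\[
(p+1)\log_2(1/\varepsilon)+O(\log(2n/\delta))
\]
bits. No algorithm that returns a floating-point matrix can replace $p+1$ by a smaller constant for all $n$, even with an additive term that depends arbitrarily on $n$.
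\end{Corollary}

In particular, if the result is rounded back to precision $\varepsilon$, it lies within relative distance $\varepsilon$ of the exact solution of an $\varepsilon$-close equation. This mixed stability needs no assumption on the conditioning.

\section{Lower bounds for the backward error}
In this section $n\ge3$ is fixed, and the coefficients depend on a parameter $\tau\to0^+$. The symbols $O$, $o$ and $\asymp$ are uniform over the perturbations and right-hand sides considered, but may depend on $n$. The matrix units are $E_{ij}$, and $N=\dim\mathcal V\ge n^2/2$.

For the last three equations we allow a term $tX$, $t>0$, in place of $X$. The data $A/\sqrt t$, $B/\sqrt t$, $C/t$ then give an equation in standard form with the same backward errors.

Fix an orthogonal matrix $U$ with no zero entry. The substitution $Z\mapsto UZU^\top$, applied to $A,B,C,Y$, preserves each type of equation and the backward error. Given $S$, a number $\epsilon<1$ and a fixed closed ball $\mathcal B\subset\mathcal V\setminus\{0\}$, we say that $Y\in\mathcal V$ \emph{serves} $C\in\mathcal B$ if $UYU^\top$ is a floating-point matrix and $\eta(Y)<\epsilon$ for the equation $S(X)=C$. We call $Y$ \emph{admissible} if it serves some $C$. Two facts will be used.
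\begin{itemize}
\item[(F1)] Suppose that all admissible matrices have the form $s(E_{ij}+o(1))$ with $|s|\asymp\Lambda$, where $u\Lambda\le1$. Then a ball of radius $O(1)$ contains $O((u\Lambda)^{-N})$ of them.

Indeed, all entries of $UYU^\top$ have modulus $\asymp\Lambda$. Distinct admissible matrices are therefore separated by a constant times $u\Lambda$.
\item[(F2)] Suppose that some $C\in\mathcal B$ is not served, that $u\le\epsilon/4$, and that $S$ stays invertible under relative perturbations of size $\epsilon$ in its coefficients. Then $\eta_*(n,u)\ge\epsilon/2$.

To see this, transform the equation by $U$, put it in standard form, and round the data. A backward error of at most $\epsilon/2$ for the rounded data would give one of at most $u+(1+u)\epsilon/2<\epsilon$ for the unrounded data.
\end{itemize}

\subsection{Failure of backward stability}
The counting argument is simplest for diagonal coefficients.

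\medskip\noindent\textbf{Proof of Theorem~\ref{main}c}.
For the Sylvester and Lyapunov equations take $A=B=\diag(\tau,1,\dots,1)$. For the $\top$-Sylvester equation take $A=I$ and $B=(\tau-1)E_{11}$. For the other three take $A=B=(1-\tau)E_{11}$ and $t=1$. In each case $E_{11}$ is an eigenvector of $S$ with eigenvalue $\asymp\tau$, and $S$ maps the subspace $\{x_{11}=0\}$ onto itself with bounded inverse.

Choose $\mathcal B$ so that $c_{11}\ne0$ on it, and let $\epsilon=c_1\tau$ with a small constant $c_1$. If $Y$ serves $C$, then $\|Y\|=O(1/\tau)$ and $S(Y)=C+O(c_1)$. Hence $Y=sE_{11}+O(1)$ with $|s|\asymp1/\tau$. By (F1), there are $O(\tau^{-1}(\tau/u)^N)$ admissible matrices when $u\le\tau$.

The trailing block of order $n-1$ of $(S'-S)(E_{11})$ is $O(\epsilon^2)$. So if $Y$ serves $C$, the trailing blocks of $C$ and $S(Y)$ differ by $O(\tau)$. These blocks range over a space of dimension $d=(n-1)^2$, or $d=n(n-1)/2$ in the symmetric case. Each $Y$ therefore serves a set of volume $O(\tau^d)$.

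For $n\ge3$ we have $d-1\ge N/3$, so the total volume served is $O((\tau^{4/3}/u)^N)$. This is less than the volume of $\mathcal B$ if $\tau=c_2u^{3/4}$ with a small constant $c_2$. Now apply (F2).
\eop

\subsection{A counting lemma}
To reach the exponent $1/(p+1)$ we need more sensitive equations. Let $0<a\le b\le3a$ and $q<n$. We call a family of operators $S$ \emph{$(q,a,b)$-hard} if it has the following two properties.
\begin{itemize}
\item[(H1)] The coefficients, including $t$, are bounded and have the form $A=A_1\oplus\alpha I_{n-q}$, $B=B_1\oplus\beta I_{n-q}$. The operator $S_0$ with coefficients $\alpha I_n,\beta I_n$ has an inverse $X\mapsto c_1X+c_2X^\top$ with bounded $c_1,c_2$.
\item[(H2)] There are indices $i,j,k,l$ and a constant $\gamma\ne0$ such that, for $A'=A+O(\tau^a)$ and $B'=B+O(\tau^a)$, the operator $S'$ is invertible for small $\tau$ and
\[
\tau^bS'^{-1}(C)=\gamma\,c_{kl}E_{ij}+o(\|C\|).
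\]
\end{itemize}

\begin{Lemma}\label{count}
If a $(q,a,b)$-hard family exists and $\vartheta=2000q/n<1$, then
\[
\eta_*(n,u)\ge\tfrac12\,u^{1/(1+b/a-\vartheta)}
\]
for all sufficiently small $u$.
\end{Lemma}

\Proof
Put $\epsilon=\tau^a$, and choose $\tau$ so that $u=\tau^b\epsilon^{1-\vartheta}$. Take $\mathcal B$ so that $c_{kl}\ne0$ on it. By (H2), fact (F1) applies with $\Lambda=\tau^{-b}\le\epsilon^{-3}$.

We use a standard covering estimate. The matrices of rank at most $r$ and norm $O(h_1)$ can be covered by $O((h_1/h_2)^{2rn})$ balls of radius $h_2\le h_1$. This follows by writing them as $h_1Z_1Z_2^\top$ with bounded $n\times r$ factors and discretizing the factors.

\emph{Step 1: admissible matrices are close to low rank.}
Let $Y$ be admissible, with $S'(Y)=C'$. Let $S''$ have the coefficients $\alpha I+A'-A$ and $\beta I+B'-B$. These differ from $A'$ and $B'$ by matrices of rank at most $q$, so $F=S'(Y)-S''(Y)$ has rank at most $2q$. The operator $\mathcal E=S''-S_0$ has norm $O(\epsilon)$. Each of $\mathcal E$ and $S_0^{-1}$ at most doubles the rank of a matrix, and
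\[
Y=S_0^{-1}(C')-S_0^{-1}(F)-S_0^{-1}\mathcal E(Y).
\]
Thus, if $Y$ is within $O(h)$ of rank at most $r$, it is within $O(1+\epsilon h)$ of rank at most $4q+4r$. Start from $r=0$, $h=\epsilon^{-3}$ and apply this three times. We obtain
\begin{equation}\label{split}
Y=Z+W,\qquad \operatorname{rank}Z\le r:=84q,\qquad W=O(1).
\end{equation}
Since $Z=O(\epsilon^{-3})$, the covering estimate and (F1) show that the number of admissible matrices is $O(\epsilon^{-6rn}\epsilon^{-(1-\vartheta)N})$.

\emph{Step 2: each admissible matrix serves a small set.}
Fix $Y$ and a splitting~\eqref{split}. If $Y$ serves $C$, then for the corresponding operator $S'$,
\[
C=S'(Z)+S(W)+O(\epsilon).
\]
The matrix $S'(Z)$ has rank at most $2r$, and this equation shows that its norm is $O(1)$. The matrix $S(W)$ does not depend on $C$. Hence the set served by $Y$ is covered by $O(\epsilon^{-4rn})$ balls of radius $O(\epsilon)$. Its volume in $\mathcal V$ is $O(\epsilon^{N-4rn})$.

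The total volume served is therefore $O(\epsilon^{\vartheta N-10rn})$. It tends to zero, because $\vartheta N\ge1000qn$ and $10rn=840qn$. Since $u=o(\epsilon)$, fact (F2) completes the proof.
\eop

\subsection{Equations that remain ill conditioned}
Let $m\ge1$ be an integer. Let $J$ denote a nilpotent Jordan block, with ones above the diagonal. In each lemma below, $n$ is any integer greater than $q$.

For a positive diagonal matrix $D$, the operator $\widetilde S(X)=D^{-1}S(DXD)D^{-1}$ has the same type as $S$. Its coefficients are $\widetilde A=D^{-1}AD$ and $\widetilde B=DBD^{-1}$, and
\begin{equation}\label{scale}
S^{-1}(C)=D\,\widetilde S^{-1}(D^{-1}CD^{-1})\,D .
\end{equation}

\begin{Lemma}\label{ex2}
The Sylvester, Lyapunov, $\top$-Sylvester and Stein equations have $(2m+1,\,2m+2,\,4m+1)$-hard families.
\end{Lemma}

\Proof
Let $J$ have order $q=2m+1$, and let $D=\diag(\tau^{-m},\tau^{1-m},\dots,\tau^m)\oplus I$. The scaling changes $J$ into $\tau J$. Put $\mathcal M(X)=2X+JX+XJ^\top$. Its Neumann series gives
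\[
\bigl(\mathcal M^{-1}(E_{qq})\bigr)_{11}=\binom{4m}{2m}2^{-4m-1}\ne0 .
\]

For the Sylvester and Lyapunov equations take $A=B^\top=(\tau I+J)\oplus I$. Then $\widetilde S$ acts as $\tau\mathcal M$ on the leading block of $X$, and has bounded inverse on the other three blocks.

For the Stein equation take $t=1$ and $A=B^\top=A_*:=((1+\tau)I+J)\oplus0$. Then $\widetilde S$ acts as $-\tau\mathcal M+O(\tau^2)$ on the leading block, and as the identity on the others.

For the $\top$-Sylvester equation take $A=-A_*$ and $B=I$. The equation $X^\top-\widetilde A_*X=C$ implies
\[
X-\widetilde A_*X\widetilde A_*^\top=C^\top+C\widetilde A_*^\top ,
\]
which is the Stein equation just considered. For $C=E_{qq}$ its right-hand side tends to $2E_{qq}$.

In these three constructions $S_0(X)$ equals $2X$, $X$ and $X^\top$, so (H1) holds. In each of them $\tau\widetilde S^{-1}$ tends to an operator $\mathcal L$ with $\gamma=(\mathcal L(E_{qq}))_{11}\ne0$. Perturbations of size $O(\tau^{2m+2})$ in $A,B$ change $\widetilde S$ by $O(\tau^2)$, so they do not affect this limit. Since $\tau^mD\to E_{11}$ and $\tau^mD^{-1}\to E_{qq}$, formula~\eqref{scale} gives $\tau^{4m+1}S'^{-1}(C)\to\gamma c_{qq}E_{11}$.
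\eop

In the next example, the part of the perturbation that moves the eigenvalues most leaves the relevant products of eigenvalues unchanged.

\begin{Lemma}\label{ex73}
The discrete Lyapunov equation has a $(6,\,3+1/m,\,7)$-hard family.
\end{Lemma}

\Proof
Let $W=J-E_{61}$ have order $6$, and put
\[
D=\diag(\tau^{-1},1,\tau,1,1,1)\oplus I,\qquad A=D(\tau W\oplus I)D^{-1},\qquad t=\tau^2(1+\tau).
\]
The nonzero entries of the leading block of $A$ are $1,1,\tau^2,\tau,\tau,-\tau^2$, and $S_0(X)=(t-1)X$. Thus (H1) holds.

A perturbation of size $o(\tau^3)$ in $A$ changes the $(3,1)$ entry of $\widetilde A$ by $o(\tau)$, and every other entry by $o(\tau^2)$. Hence
\[
\widetilde A'=(I+o(\tau))A_s,\qquad A_s=\tau(W+sE_{31})\oplus I,\qquad s=o(1).
\]
The characteristic polynomial of $W+sE_{31}$ is $z^6-sz^3+1$. Its roots $\omega_k$ tend to the six distinct roots of $z^6=-1$, and they form reciprocal pairs for every small $s$.

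The operator $T_s(X)=A_sXA_s^\top$ therefore has a uniformly well conditioned basis of eigenvectors. Its eigenvalues are $1$, $\tau\omega_k$ and $\tau^2\omega_k\omega_l$. Each product $\omega_k\omega_l$ either equals $1$ or stays away from $1$. Consequently $T_s(t-T_s)^{-1}=O(1/\tau)$, and $\tau^3(t-T_s)^{-1}$ tends to
\[
\mathcal L(X)=\sum_{\omega^6=-1}P_\omega XP_{1/\omega}^\top,\qquad
P_\omega=\Bigl(\frac16\sum_{k=0}^5\omega^{-k}W^k\Bigr)\oplus0 .
\]
We have $\widetilde S'=t-T_s-\mathcal ET_s$ with $\|\mathcal E\|=o(\tau)$. So $\widetilde S'=(I+o(1))(t-T_s)$, and $\tau^3\widetilde S'^{-1}\to\mathcal L$ as well.

Since $(P_\omega)_{13}=\omega^{-2}/6$, we get $(\mathcal L(E_{33}))_{11}=1/6$. Finally $\tau D\to E_{11}$ and $\tau D^{-1}\to E_{33}$, so~\eqref{scale} gives $\tau^7S'^{-1}(C)\to c_{33}E_{11}/6$.
\eop

The last example has two clusters of eigenvalues. One is highly nonnormal for $AB$, and the other for $BA$. We analyze it through the reduction to a Stein equation used in~\cite{ZLD,Chiang}.

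\begin{Lemma}\label{ex3}
The $\top$-Stein equation has a $(2m+2,\,m+2,\,3m+1)$-hard family.
\end{Lemma}

\Proof
Write $S=t-T$ with $T(X)=AX^\top B^\top$. Let $J$ have order $m+1$. Put $\omega=\tau^m$, $D=\diag(1,\tau,\dots,\tau^m)$ and $F_k=\omega(kI+\tau J)D^{-1}$ for $k=1,2$. Take
\[
A=D\oplus F_2\oplus I,\qquad B=F_1\oplus D\oplus I,\qquad t=\omega\sqrt{2+4\tau}.
\]
These are bounded, and $S_0^{-1}(X)=(tX+X^\top)/(t^2-1)$. Thus (H1) holds. Moreover,
\begin{align*}
AB&=\omega(I+J)\oplus\omega(2I+\tau J)\oplus I,\\
BA&=\omega(I+\tau J)\oplus\omega(2I+J)\oplus I .
\end{align*}
Let $R_1(z)=(zI-AB)^{-1}$ and $R_2(z)=(zI-BA)^{-1}$. With $|\zeta|=1$, consider the circles
\[
\Gamma_1:\ z=\omega(1+\tau\zeta),\qquad \Gamma_2:\ z=\omega(2+\tau\zeta),\qquad \Gamma_3:\ z=1+\zeta/2 .
\]
Finite Neumann series, and the identities $BR_1=R_2B$ and $AR_2=R_1A$, give
\begin{equation}\label{resolv}
\begin{aligned}
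\text{on }\Gamma_1:&\quad \omega^2\tau R_1=\zeta^{-m-1}E_{1,m+1}+o(1),
 && R_2,\,BR_1,\,AR_2=O(1/(\omega\tau)),\\
\text{on }\Gamma_2:&\quad \omega^2\tau R_2=\zeta^{-m-1}E_{m+2,2m+2}+o(1),
 && R_1,\,BR_1,\,AR_2=O(1/(\omega\tau)),\\
\text{on }\Gamma_3:&\quad R_1,\,R_2=O(1).
\end{aligned}
\end{equation}

We claim that~\eqref{resolv} survives perturbations of size $O(\tau^{m+2})=O(\omega\tau^2)$ in $A,B$. On $\Gamma_3$ this is clear. On the other circles we use, for $z_1z_2=z$, the identity
\[
\begin{bmatrix}z_1I&-A\\-B&z_2I\end{bmatrix}^{-1}
=\begin{bmatrix}z_2R_1&AR_2\\BR_1&z_1R_2\end{bmatrix}.
\]
Choose $z_2=\omega$ on $\Gamma_1$ and $z_1=\omega$ on $\Gamma_2$. The inverse is then $O(1/(\omega\tau))$, and the perturbation changes it by $O(1/\omega)$. This proves the claim. It applies along the whole segment from $(A,B)$ to $(A',B')$, so no eigenvalue of the product crosses a circle. From now on $A,B,R_1,R_2,T,S$ refer to the perturbed coefficients.

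For $z=\omega(1+\tau\zeta)$ and $w=\omega(2+\tau\xi)$ we have
\[
t^2-zw=\omega^2\tau(4-2\zeta-\xi-\tau\zeta\xi).
\]
For the other pairs of discs, $|t^2-zw|$ is at least a constant times $\omega^2$. Hence, for small $\tau$, $|t^2-zw|\ge\omega^2\tau/2$ whenever $z,w$ lie in the three closed discs. Since $T^2(X)=ABX(BA)^\top$, the operator $S$ is invertible, with $S^{-1}=(t+T)(t^2-T^2)^{-1}$. Cauchy's formula gives
\[
S^{-1}(C)=\frac1{(2\pi\mathrm i)^2}\sum_{k,l=1}^3\oint_{\Gamma_k}\oint_{\Gamma_l}
\frac{tR_1(z)CR_2(w)^\top+AR_2(w)C^\top(BR_1(z))^\top}{t^2-zw}\,dw\,dz .
\]

By~\eqref{resolv}, the integrals of $\|R_1\|$ over $\Gamma_1$ and of $\|R_2\|$ over $\Gamma_2$ are $O(1/\omega)$. All other integrals of $\|R_1\|$, $\|R_2\|$, $\|BR_1\|$ and $\|AR_2\|$ over the circles are $O(1)$. As $t\asymp\omega$, every contribution is $O(\omega^{-2}\tau^{-1})$, except that of the first summand for $(k,l)=(1,2)$. Inserting~\eqref{resolv} into this summand gives
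\[
\omega^3\tau\,S^{-1}(C)\to\sqrt2\,\gamma_0\,c_{m+1,2m+2}\,E_{1,m+2},
\]
where $\gamma_0>0$ is the coefficient of $\zeta^m\xi^m$ in $(4-2\zeta-\xi)^{-1}$. This is (H2) with $b=3m+1$.
\eop

\noindent\textbf{Proof of Theorem~\ref{main}b}.
Lemmas~\ref{ex2}--\ref{ex3} give, for each equation, a hard family with $q\le2m+4$ and $b/a\ge p-5/m$. Take $m=\lfloor\sqrt n\rfloor$. For $n$ above an absolute constant, Lemma~\ref{count} applies, and its exponent is at most $1/(p+1)+c/\sqrt n$ with $c$ absolute. Increasing $c$ absorbs the factor $1/2$ for small $u$.
\eop

\begin{Remark}\rm
In these families, every perturbation of relative size at most $\epsilon=\tau^a$ leaves $\kappa(S')\asymp\epsilon^{-b/a}$. Hence the exponent $p$ in Theorem~\ref{smooth} cannot be replaced by a smaller constant. This holds even if the factor in front depends arbitrarily on $n$ and the perturbation is chosen with knowledge of $A$ and $B$.
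\end{Remark}

\section{Conclusion}
The gap between residual and backward error for these equations cannot be closed by a better algorithm, as long as the solution is stored entry by entry in the working precision. The best exponent of $u$ that can be guaranteed in all dimensions is $1/3$ for the Sylvester, Lyapunov, $\top$-Sylvester and Stein equations. It is $3/10$ for the discrete Lyapunov equation and $1/4$ for the $\top$-Stein equation. One random perturbation, followed by a solver with small residual, attains each of these exponents.

These results concern the exponent of $u$. We have not optimized the factor $n^5$ or the threshold $n_0$, and both are too large to give useful numerical bounds in double precision. We have not determined the exact exponent for a fixed $n$, or an efficient deterministic choice of the perturbation. The lower bounds do not apply to solutions returned in factored form.

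\end{document}
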